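# Worst-Case Instances of the Maximum Angular-Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum angular-metric traveling salesman problem (MaxAngle TSP) seeks a tour through $n$ points in the plane whose inner angles have the smallest possible sum. For even $n$, Aichholzer et al. bounded the optimum by $2\pi$, computed the value $2\pi-4\pi/n$ for the regular $n$-gon, and asked what the worst instances look like.

We first show that for even $n\ge4$ the optimum never exceeds $2\pi-4\pi/(n+2)$. This determines the worst case up to an additive $O(1/n^2)$.

Secondly, we show that this bound is attained for $n=4$ and $n=6$. For $n=6$ the extremal example consists of two nested triangles and is worse than the instance known before.

Finally, we prove that no set in general position with $k$ interior points is worse than the regular $n$-gon if $n$ is even and $n\ge 6k^2+24$. For convex position and even $n\geq 8$ we characterize all worst instances. The exact worst case over all point sets remains open for even $n\ge8$.

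**Keywords:** Traveling Salesman Problem, Turning Angle, Worst-Case Instance, Halving Line

**MSC2010:** 90C27, 52C10

## 1 Introduction

Angular versions of the traveling salesman problem charge a tour for its changes of direction. Minimizing the total turning angle was studied by Aggarwal et al. [2]. The maximization version, MaxAngle TSP, was introduced by Aichholzer et al. [3]. Its optimal value is the same for all instances with a given odd number of points. For an even number of points it depends on the instance, and we ask how bad an instance can be.

### 1.1 Formal problem definition and related literature

Let $P$ be a set of $n$ distinct points in the plane. The *inner angle* of a tour at a vertex $j$ with neighbors $i$ and $k$ is $\angle ijk\in[0,\pi]$. We write $\widehat f(T)$ for the sum of the inner angles of a tour $T$. Maximizing the total turning angle is equivalent to minimizing $\widehat f$. For even $n\geq4$ we put

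$$\operatorname{opt}(P):=\min_T\widehat f(T),\qquad W(n):=\sup_{|P|=n}\operatorname{opt}(P),\qquad R(n):=2\pi-\frac{4\pi}{n}.$$

A set is in *general position* if no three of its points are collinear. The vertices of $\operatorname{conv}P$ are the *hull vertices*, and in general position all other points are *interior points*.

We use the following result of [3, Lemma 4, the observation following it, and Theorem 5 with its proof].

> Let $Q$ be a set of $m\ge3$ points in general position, $m$ odd. Then $\operatorname{opt}(Q)=\pi$, and every optimal tour turns to the same side at all vertices. An optimal tour can be computed in $O(m\log m)$ time. If a line through a hull vertex $p$ splits $Q\setminus\{p\}$ into two equal halves, the tour can be chosen such that the two neighbors of $p$ lie on opposite sides of this line.

For even $n$, the same paper shows $W(n)\le2\pi$ by inserting one point into an odd tour [3, Lemma 6]. It also shows that the regular $n$-gon has optimal value $R(n)$ [3, Theorem 7 and Remark 8]. The authors observe that a regular $(n-1)$-gon with its center is worse for $n=4$ and $n=6$, and they leave open what the worst instances are for $n\ge8$. We know of no later improvement of the bounds $R(n)\le W(n)\le2\pi$.

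The odd case was recently used in a heuristic for Euclidean maximum weight matchings [7]. The related problem of bounding the largest inner angle is treated in [4, 5, 6].

### 1.2 Our contribution

Our first result, proved in Section 2, is that for every even $n\geq4$

$$R(n)\le W(n)\le R(n+2).\tag{1}$$

In other words, no instance with $n$ points is worse than the regular $(n+2)$-gon. The two bounds differ by $8\pi/(n(n+2))$, so $W(n)=2\pi-4\pi/n+O(1/n^2)$. For points in general position, a tour meeting the upper bound can be found in $O(n\log n)$ time.

Second, Section 3 shows that the upper bound is attained for $n=4$ and $n=6$. In particular, the pentagon with its center is not a worst instance.

Third, we identify classes of instances with even $n$ in which the exact worst case is $R(n)$. Section 4 shows that for $n\ge8$ the polygon with its center has a smaller optimum than the regular $n$-gon. It also determines all worst instances in convex position for $n\ge8$. Section 5 proves the bound $R(n)$ for all sets in general position with $k$ interior points and $n\ge6k^2+24$.

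## 2 An upper bound for every even $n$

As in [3], we remove a point $q$, solve the odd instance, and insert $q$ again. The improvement comes from choosing $q$ on the convex hull and comparing all insertion positions.

Let $T$ be a tour on a set $Q$ and let $q\notin Q$. For an edge $e=ij$ of $T$, let $T_e$ be the tour obtained by inserting $q$ between $i$ and $j$. If $u$ is the other neighbor of $i$, put

$$c(i,j):=\angle uiq-\angle uij-\angle jiq .$$

The new angle at $q$ equals $\pi-\angle jiq-\angle ijq$, and therefore

$$\widehat f(T_e)=\widehat f(T)+\pi+c(i,j)+c(j,i).\tag{2}$$

**Lemma 1.** *If $\widehat f(T)=\pi$, then $\sum_{e}\big(2\pi-\widehat f(T_e)\big)=2\pi$, where $e$ runs over the edges of $T$.*

*Proof.* If $i$ has the neighbors $u$ and $j$, then $c(i,j)+c(i,u)=-2\angle uij$. By (2), the sum in question is therefore $2\widehat f(T)$. □

We call $2\pi-\widehat f(T_e)$ the *saving* of $e$. Our aim is to show that the total saving is concentrated on about half of the edges.

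Let $Q$ be an odd set in general position and let $T$ be an optimal tour, oriented so that it always turns left. The *wedge* at a vertex $v$ is the open region to the left of both directed lines spanned by the edges at $v$. It is the region of the inner angle at $v$. The *opposite wedge* is the open region to the right of both lines.

**Lemma 2.** *Let $x\notin\operatorname{conv}Q$ lie on no line spanned by an edge of $T$. Then there is exactly one vertex whose wedge or opposite wedge contains $x$.*

*Proof.* Let $N(x)$ be the number of vertices whose two edges have $x$ on the same side. Move $x$ outside $\operatorname{conv}Q$ so that it crosses one edge line at a time.

Suppose that it crosses the line of the edge $ij$, and let $u,i,j,w$ be consecutive on $T$. If the crossing point lies beyond $j$, it is to the left of $ui$ and to the right of $jw$. If it lies before $i$, it is to the right of $ui$ and to the left of $jw$. In both cases exactly one of $i,j$ is counted before the crossing, and exactly one after it. Hence $N$ is constant outside $\operatorname{conv}Q$.

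On a circle whose radius tends to infinity, the two wedges at a vertex with inner angle $\alpha$ cover a fraction tending to $\alpha/\pi$. The mean of $N$ thus tends to $\widehat f(T)/\pi=1$. □

**Theorem 3.** *For every set $P$ of an even number $n\ge4$ of points,*

$$\operatorname{opt}(P)\le 2\pi-\frac{4\pi}{n+2}.$$

*If $P$ is in general position, a tour meeting this bound can be computed in $O(n\log n)$ time, counting operations on angles at unit cost.*

*Proof.* The function $\operatorname{opt}$ is continuous on sets of distinct points, so we may assume general position. Let $q$ be a hull vertex and let $T$ be an optimal tour on $P\setminus\{q\}$ that turns left. Let $p$ be the vertex given by Lemma 2 for $x=q$. At every vertex other than $p$, the two edges have $q$ on different sides.

Let $e=ij$ be an edge that is not incident with $p$ and has $q$ on its right. Let $u$ be the other neighbor of $i$. Then $u$ and $q$ lie on opposite sides of the line $ij$, while $j$ and $q$ lie on the same side of the line $ui$. This gives $\angle uiq=\angle uij+\angle jiq$, that is, $c(i,j)=0$. In the same way $c(j,i)=0$. By (2), the saving of $e$ is zero.

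The $n-3$ edges not incident with $p$ form a path along which the side of $q$ alternates. So at least $n/2-2$ of them have saving zero. By Lemma 1, at most $n/2+1$ edges share the total saving $2\pi$, and one of them saves at least $4\pi/(n+2)$.

Once $T$ is known, each saving is evaluated in constant time by (2). □

Together with the regular $n$-gon, this proves (1). The count improves by one if $q$ lies in the wedge at $p$.

**Corollary 4.** *Let $P$ be in general position and $n\geq4$ even. If a line through two hull vertices has equally many points on both sides, then $\operatorname{opt}(P)\le R(n)$.*

*Proof.* Let $p$ and $q$ be the two hull vertices. Choose $T$ on $P\setminus\{q\}$ such that the neighbors of $p$ lie on opposite sides of the line $pq$. Then $q$ lies in the wedge or the opposite wedge at $p$. In the second case $p$ would lie inside a triangle spanned by $P$, which is impossible.

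Thus both edges at $p$ have $q$ on their left, and the alternating path begins and ends with an edge that has $q$ on its right. Now $n/2-1$ edges have saving zero, and the other $n/2$ edges share the total saving. □

The corollary applies, for example, to centrally symmetric sets in general position.

## 3 Worst-case instances for $n=4$ and $n=6$

**Theorem 5.** *$W(4)=4\pi/3$ and $W(6)=3\pi/2$.*

*Proof.* The upper bounds are given by Theorem 3.

For $n=4$ we take the example of [3], an equilateral triangle with its center. Every tour has the angles $\frac{2\pi}3,\frac\pi6,\frac\pi3,\frac\pi6$.

For $n=6$ let $a_0,a_1,a_2$ be an equilateral triangle centered at the origin, and put

$$b_i:=\frac{\sqrt3-1}{2}\,a_i .$$

The factor is chosen such that $\angle a_1b_0a_2=\pi/2$. We measure angles in units of $\pi/12$ and take indices modulo 3.

- At $a_i$, the rays to $a_{i+1},b_{i+1},b_i,b_{i-1},a_{i-1}$ have the relative directions $0,1,2,3,4$.
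- At $b_i$, the rays to $a_i,a_{i+1},b_{i+1},b_{i-1},a_{i-1}$ have the relative directions $0,9,10,14,15$.

We have to show that every tour has value at least $18$.

The odd and even positions of a tour split the points into two triples $X$ and $Y$. If these are the two triangles, then each $b_i$ has an inner angle of at least $6$, and we are done. Otherwise, by symmetry, $X=\{a_1,a_2,b_2\}$ or $X=\{a_1,a_2,b_0\}$.

The tour consists of all edges between $X$ and $Y$ except a perfect matching. Assign to a pair $(x,y)$ the angle at $x$ between the two points of $Y\setminus\{y\}$, plus the angle at $y$ between the two points of $X\setminus\{x\}$. The value of the tour is the total weight of the omitted matching. The weights in the two cases are

$$\begin{array}{c|ccc}&a_0&b_0&b_1\\\hline a_1&2&3&2\\a_2&5&8&11\\b_2&8&11&10\end{array}\qquad\qquad\begin{array}{c|ccc}&a_0&b_1&b_2\\\hline a_1&3&8&12\\a_2&3&12&8\\b_0&8&19&19\end{array}$$

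In the first table the six matchings have the weights $20,24,18,22,18,18$. In the second table the column minima already sum to $19$. □

For comparison, let $v_0,\dots,v_4$ be a regular pentagon with center $o$. The tour $(o,v_2,v_4,v_1,v_0,v_3)$ has value $7\pi/5<3\pi/2$.

## 4 Points in a disc and in convex position

### 4.1 A lower bound

The following lemma extends the argument of [3, Theorem 7], which treats the odd and even positions of a tour separately. Here the points need not be equally spaced, and they may lie inside the circle.

**Lemma 6.** *Let $P$ lie in the closed unit disc, let $n$ be even, and let $\widehat f(T)<2\pi$. Then there are closed arcs $A,B$ of the unit circle with $|A|+|B|\le\widehat f(T)$ such that every point of $P$ on the circle lies in $A$ if its position in $T$ is odd, and in $B$ if it is even.*

*Proof.* Direct every edge from its odd to its even endpoint. Start with the directed line of the first edge. Rotate it about each vertex in turn, through the inner angle, onto the directed line of the next edge. The line always meets the open disc.

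Let $\alpha$ and $\beta$ be the polar angles at which the line enters and leaves the disc, chosen continuously with $\alpha<\beta<\alpha+2\pi$. The direction of the line is $(\alpha+\beta+\pi)/2$. During a rotation about a point of the disc, each of $\alpha,\beta$ stays fixed or moves in the sense of the rotation. So their total variations sum to $2\widehat f(T)$.

At the end the line is back in its initial position. Its direction has varied by less than $2\pi$, so $\alpha+\beta$ returns to its initial value. So does $\beta-\alpha$, and hence so do $\alpha$ and $\beta$. The ranges of $\alpha$ and $\beta$ therefore have total length at most $\widehat f(T)$. They yield $A$ and $B$, since an odd vertex on the circle is an entry point and an even one is an exit point. □

**Proposition 7.** *For even $n\ge8$, the regular $(n-1)$-gon together with its center has optimal value $2\pi-4\pi/(n-1)<R(n)$.*

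*Proof.* Put $r=n-1=2k+1$. In Lemma 6 the complement of $A\cup B$ consists of at most two arcs, each of length at most $2\pi/r$. This gives the lower bound.

Let $v_0,\dots,v_{2k}$ be the polygon and $o$ its center. The tour

$$(o,v_k,v_{2k},v_{k-1},v_{2k-1},\dots,v_1,v_{k+1})$$

has the angle $2\pi/r$ at $o$, the angle $\pi/(2r)$ at $v_k$ and $v_{k+1}$, and the angle $\pi/r$ elsewhere. Its value is $\pi$.

Insert $v_0$ between $v_{k-1}$ and $v_{2k-1}$. As $k\ge3$, neither of them is adjacent to $o$. The angles at $v_{k-1},v_0,v_{2k-1}$ become $\pi/r$, $k\pi/r$ and $(k-2)\pi/r$. The value increases by $(2k-3)\pi/r=\pi-4\pi/r$. □

### 4.2 Convex position

Let $v_0,\dots,v_{n-1}$ be a strictly convex polygon in counterclockwise order, with $n=2m$ and indices modulo $n$. Let $\omega_s$ be the angle from the main diagonal $v_sv_{s+m}$ to the next one, $v_{s+1}v_{s+m+1}$. Then $\omega_0+\dots+\omega_{m-1}=\pi$.

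Fix $s$ and put $a_i=v_{s+i}$ and $b_i=v_{s+m+i}$ for $1\le i\le m$. Let $\theta_{ij}$ be the direction of $b_j-a_i$. These directions lie in an interval of length less than $\pi$ and increase in both indices. The value of a tour alternating between the $a_i$ and the $b_j$ is the total variation of $\theta_{ij}$ along its edges. In particular, $Z_s:=(a_1,b_1,a_2,b_2,\dots,a_m,b_m)$ satisfies

$$\widehat f(Z_s)=2(\theta_{mm}-\theta_{11})=2\pi-2\omega_s.\tag{3}$$

**Proposition 8.** *If $P$ consists of an even number $n\geq4$ of points on a circle, then $\operatorname{opt}(P)=2\pi-2\max_s\omega_s$.*

*Proof.* The upper bound is (3). For the lower bound let the circle have radius 1, and let $g_s$ be the length of the arc from $v_s$ to $v_{s+1}$. Then $2\omega_s=g_s+g_{s+m}$.

Apply Lemma 6 to an optimal tour. If $A$ and $B$ intersect, the complement of their union lies in a single arc between consecutive points. Otherwise each of them contains $m$ consecutive points, and the complement has length at most $g_s+g_{s+m}$ for some $s$. □

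**Theorem 9.** *Let $P$ be the vertex set of a strictly convex $n$-gon, where $n\ge8$ is even. Then $\operatorname{opt}(P)\le R(n)$. Equality holds if and only if the points lie on a circle and $\omega_s=2\pi/n$ for all $s$.*

*Proof.* Averaging (3) over $s$ gives the inequality, and Proposition 8 shows that the condition is sufficient.

Conversely, let $\operatorname{opt}(P)=R(n)$. By (3), all $\omega_s$ equal $2\pi/n$ and all $Z_s$ are optimal. For two disjoint sides of the polygon define

$$D(i,j):=\angle v_jv_{i+1}v_{j+1}-\angle v_jv_iv_{j+1}.$$

This is an alternating sum of the directions of the four segments joining the two sides, and $D(i,j)=D(j,i)$. It vanishes if and only if the four endpoints lie on a circle.

Consider the tours

$$Z'_s=(a_1,b_2,a_2,b_1,a_3,b_3,\dots,a_m,b_m),\qquad Z''_s=(a_1,b_3,a_2,b_1,a_3,b_2,a_4,b_4,\dots,a_m,b_m).$$

Computing total variations gives, with $i=s+1$,

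$$\begin{aligned}\widehat f(Z'_s)-\widehat f(Z_s)&=2(\theta_{11}+\theta_{22}-\theta_{12}-\theta_{21})=2D(i,i+m),\\ \widehat f(Z''_s)-\widehat f(Z_s)&=2(\theta_{11}+\theta_{23}-\theta_{13}-\theta_{21})=2D(i,i+m)+2D(i,i+m+1).\end{aligned}$$

Both quantities are nonnegative for all $i$.

The same holds for the mirror image of $P$. Reflection reverses the counterclockwise order and changes the sign of $D$. Hence, for all $i$,

$$D(i,i+m)\le0,\qquad D(i,i+m)+D(i,i+m-1)\le0 .$$

It follows that $D(i,i+m)=0$. The symmetry of $D$ then gives $D(i,i+m+1)=0$.

Each of the pairs $(0,m),(0,m+1),(1,m+1),(1,m+2),\dots$ thus determines a circle through four vertices. Consecutive circles share three points, so they all coincide. □

The regular polygon is therefore only one of many worst instances in convex position. The arcs $g_0,\dots,g_{m-1}$ can be chosen freely in $(0,4\pi/n)$, with $g_{s+m}=4\pi/n-g_s$.

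## 5 Instances with few interior points

Corollary 4 need not apply once there is a single interior point. To obtain the bound $R(n)$ for such sets, we combine tours that omit different hull vertices. These tours are built from common paths, so that their savings can be added up.

Throughout this section $P$ is in general position and $n$ is even. The paths are produced by the bitangent construction of [3, Theorem 5], which was inspired by [1]. We need a version with two prescribed ends.

Let $\ell,\ell'$ be directed lines with directions $\theta<\theta'<\theta+\pi$ that cross at a point $o$ in the interior of $\operatorname{conv}P$. A point to the left of $\ell$ and to the right of $\ell'$ is a *head*. A point to the right of $\ell$ and to the left of $\ell'$ is a *tail*. A point on one of the lines is a tail if it comes before $o$, and a head if it comes after $o$. Edges are always directed from tail to head.

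**Lemma 10.** *Let $z\in\ell$ and $z'\in\ell'$ be hull vertices, where $z$ is a tail. Let $S\subset P$ be a set of heads and tails off the two lines, whose numbers allow an alternating path from $z$ to $z'$ with inner vertex set $S$. Then there is such a path whose edge directions increase strictly and lie in $(\theta,\theta')$. Moreover, a hull vertex $q$ to the left of both $\ell$ and $\ell'$ lies to the left of all its edges.*

*Proof.* Every edge between a tail and a head of $S\cup\{z,z'\}$ has its direction in $(\theta,\theta')$.

Put $S_0=S$. As long as $S_i$ has at least two points, let $\beta_i$ be an edge of smallest direction within $S_i$. Append to the path the endpoint of $\beta_i$ that has the type required next, and remove it to obtain $S_{i+1}$. Finally, append the last point of $S$ and then $z'$.

Let $x,y$ be the points taken from $S_i$ and $S_{i+1}$. The direction of the edge joining them is at least that of $\beta_i$. We claim that it is at most that of $\beta_{i+1}$, if this edge exists. By symmetry let $x$ be a head, so that $y$ is the tail of $\beta_{i+1}$. The tail of $\beta_i$ belongs to $S_{i+1}$, so by minimality it lies weakly to the right of $\beta_{i+1}$. The direction of $\beta_i$ is not larger than that of $\beta_{i+1}$, so $x$ also lies weakly to the right of $\beta_{i+1}$. This proves the claim. The directions within $S$ therefore increase, and by general position they do so strictly.

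The second edge of the path crosses $\ell$ inside $\operatorname{conv}P$, and hence after $z$. So $z$ lies to its left, and the first edge has a smaller direction. Similarly, the second-last edge crosses $\ell'$ inside $\operatorname{conv}P$. It has $z'$ on its right if $z'$ is a tail, and on its left if $z'$ is a head. In both cases the last edge has a larger direction.

For the last assertion, take $\ell,\ell'$ as the axes of an affine coordinate system. Then $q$ lies in the second quadrant, while an edge $tx$ leads from the third quadrant to the first. If $q$ were to the right of $tx$, it would lie in the triangle $tox\subset\operatorname{conv}P$ without being one of its corners. This is impossible for a hull vertex. □

For each hull vertex $z$ we fix a directed line $\ell_z$ that enters $\operatorname{conv}P$ at $z$, contains no other point of $P$, and has exactly $n/2$ points on its left. Let $L_z$ be the set of these points, and let $e_z$ be the point where $\ell_z$ leaves $\operatorname{conv}P$.

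**Lemma 11.** *Let $z\neq z'$ be hull vertices with $z\in L_{z'}$ and $z'\notin L_z$. Then $z,z',e_z,e_{z'}$ are distinct and appear in this counterclockwise order on the boundary of $\operatorname{conv}P$. The two lines cross in the interior of $\operatorname{conv}P$, and the direction of $\ell_{z'}$ exceeds that of $\ell_z$ by an angle in $(0,\pi)$.*

*Proof.* The counterclockwise boundary arc from $e_z$ to $z$ avoids $z'$. If $e_z$ were weakly to the left of $\ell_{z'}$, this whole arc would be. Then $L_z\cup\{z\}\subseteq L_{z'}$, contradicting $|L_z|=|L_{z'}|$. So $e_z$ lies to the right of $\ell_{z'}$, and all assertions follow. □

**Theorem 12.** *Let $P$ be a set of $n$ points in general position with $k$ interior points. If $n$ is even and $n\ge6k^2+24$, then $\operatorname{opt}(P)\le R(n)$.*

*Proof.* We construct a closed walk with at most $2n$ vertices whose inner angles sum to at least $2\pi$. We then show that two consecutive angles with a large sum yield a good tour.

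*Choice of six lines.* Let $h=n-k$ and $d=(h-k)/2-1$. For every hull vertex $z$, the $d$ hull vertices following it counterclockwise lie to the right of $\ell_z$, and the $d+1$ preceding ones lie to the left. Thus Lemma 11 applies whenever $z'$ comes at most $d$ steps after $z$.

Open half-planes cut at most $k^2-k+2$ different subsets from $k$ points. Put $g=k^2-k+3$, and take three groups of $g$ consecutive hull vertices, starting at the positions $0,\lfloor h/3\rfloor,\lfloor2h/3\rfloor$. Each group contains two vertices whose sets $L_z$ have the same interior points. Call the six chosen vertices $z_1,\dots,z_6$ in counterclockwise order, with indices modulo 6.

The hypothesis implies $h\ge6k^2-3k+24$, which is equivalent to $h/3+g\le d$. So the groups are disjoint, and $z_{i+2}$ comes at most $d$ steps after $z_i$.

*The closed walk.* Apply Lemma 10 to $\ell_{z_i}$ and $\ell_{z_{i+1}}$, with the heads $L_{z_i}\setminus L_{z_{i+1}}$ and the tails $L_{z_{i+1}}\setminus(L_{z_i}\cup\{z_i\})$. There is one more head than there are tails, and both ends are tails. We obtain a path $\Pi_i$ from $z_i$ to $z_{i+1}$.

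Let $\Gamma$ be the closed walk $\Pi_1\Pi_2\cdots\Pi_6$. Its inner angles are the increments of its edge directions, so their sum is a positive multiple of $2\pi$.

Every point occurs at most once as a head in $\Gamma$. For an interior point this holds because it can change sides only at the three transitions between groups, so it leaves the left side at most once. For hull vertices, let $z,z'$ be consecutive on the hull. By Lemma 11, the only hull vertex in $L_{z'}\setminus L_z$ is $z$. Hence during a full round each hull vertex enters the left side once and leaves it once.

Thus $\Gamma$ has at most $n$ heads. Pairing each head with the tail that follows it, we find a head $x$ and a following tail $t$ whose inner angles in $\Gamma$ satisfy

$$\alpha_x+\alpha_t\ge\frac{2\pi}{n}.\tag{4}$$

Let the edge $tx$ belong to $\Pi_i$. Write $y,y',y''$ for $z_i,z_{i+1},z_{i+2}$, and let $q$ be the hull vertex preceding $y$. Then $q$ lies to the left of all three lines $\ell_y,\ell_{y'},\ell_{y''}$.

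*An optimal tour on $P\setminus\{q\}$.* Apply Lemma 10 to $\ell_{y''}$ and the reversed line $\ell_y$. As heads take $(L_y\cap L_{y''})\setminus\{q\}$, and as tails take $P\setminus(L_y\cup L_{y''}\cup\{y''\})$. These sets have equal size because $|L_y|=|L_{y''}|=n/2$. We obtain a path $\Pi'$ from the tail $y''$ to the head $y$.

No point has the side pattern (left, right, left) or (right, left, right) with respect to $\ell_y,\ell_{y'},\ell_{y''}$. For interior points this holds because $y'$ shares its group with $y$ or with $y''$. For hull vertices it follows from the boundary order $y,y',y'',e_y,e_{y'},e_{y''}$ given by Lemma 11.

Consequently $T:=\Pi_i\Pi_{i+1}\Pi'$ visits every point of $P\setminus\{q\}$ exactly once. Its edge directions increase from a first value $\varphi$ to a last value $\varphi'<\varphi+\pi$, and its inner angle at $y$ is $\varphi+\pi-\varphi'$. So $\widehat f(T)=\pi$.

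*Inserting $q$.* Let $t_0,x,t,x_1$ be consecutive in $\Gamma$. The three edges between them lie in $\Pi_i\Pi_{i+1}$. They therefore belong to $T$, and by Lemma 10 they all have $q$ on their left.

As their directions increase, the ray $tx_1$ lies within the angle $\angle xtq$, and the ray $xt_0$ lies within $\angle txq$. This means $c(t,x)=-2\alpha_t$ and $c(x,t)=-2\alpha_x$. By (2) and (4), inserting $q$ between $x$ and $t$ gives a tour on $P$ of value

$$2\pi-2(\alpha_x+\alpha_t)\le 2\pi-\frac{4\pi}{n}.\qquad\square$$

## 6 Conclusions

For every even $n\ge4$, the worst-case value of MaxAngle TSP lies between the values of the regular $n$-gon and the regular $(n+2)$-gon. The upper end is attained for $n=4$ and $n=6$.

We have not determined $W(n)$ exactly for any even $n\ge8$. By Corollary 4 and Theorem 12, a set in general position that is worse than the regular $n$-gon has no halving line through two hull vertices, and its number $k$ of interior points satisfies $6k^2+24>n$. We conjecture that no such set exists for large $n$, that is, $W(n)=2\pi-4\pi/n$ for all sufficiently large even $n$.
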